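# CHOICE RULES WITH SIZE CONSTRAINTS AND IRREVOCABLE REJECTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A shortlist has credibility λ if, for every rejected alternative, some selected alternative is at least as good on criteria of total weight at least λ. When all n alternatives are available together, any credibility below 1/2 is known to be attainable with a shortlist whose size does not depend on n.

This paper studies the case where alternatives arrive one at a time and a rejection is final. For deterministic rules and an unrestricted number of criteria, we show that the shortlist size needed to guarantee a fixed credibility λ > 0 lies between $n^{\sqrt\lambda/4}$ and $n^{3\sqrt\lambda}$ for all large n. In particular, a bounded shortlist guarantees no positive credibility.

For comparison, we analyse elimination in h rounds by deterministic juries that know only the rankings of the alternatives in their own branch. As the number of alternatives kept by each jury grows, the best guaranteed credibility tends to exactly $1/(h+1)!$.

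**Key-Words:** Absorbing sets, Concordance, Multiple Criteria Decision Aid, Online selection, Social choice

## 1 Introduction

Consider a set $X=\{a_1,\dots,a_n\}$ of alternatives and a finite set $\mathcal C$ of criteria, with non-negative weights $w_c$ of sum one. Let $g_c(a)$ be the performance of alternative $a$ on criterion $c$. Outranking methods [13] start from the *concordance relation*

$$R(a,b)=w\{c\in\mathcal C: g_c(a)\ge g_c(b)\},$$

which measures the credibility of the statement that $a$ is at least as good as $b$. Throughout the paper $R$ has this form. Vetoes are excluded, since they can make all alternatives incomparable.

Alfandari [2] proposed to select at most $p$ alternatives so as to maximize the credibility with which they absorb the others:

$$score(S,X)=\min_{b\in X}\ \max_{a\in S}R(a,b).$$

The score is a security level for the justification of rejections. How large it can be made has since been studied in voting theory, with criteria as voters. With an odd number $m$ of equally weighted strict rankings, $O(m\log m)$ alternatives suffice for a score above 1/2 (Alon et al. [3]), and this order is optimal (Ai and Yi [1]). Bourneuf, Charbit and Thomassé [4], and independently Charikar, Ramakrishnan and Wang [5], proved that $O(1/\varepsilon^2)$ alternatives suffice for a score of $1/2-\varepsilon$, whatever the numbers of criteria and alternatives.

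These results assume that every alternative is still available when the choice is made. In the preselection of tenders or investment projects, which motivates [2], offers often arrive over time. The size constraint then limits the number of offers kept open, and a declined offer is lost. This creates a new difficulty: an alternative that has become weak may still be the only justification for an earlier rejection.

Let $p(n,\lambda)$ be the smallest shortlist size with which a deterministic rule can maintain score $\lambda$ on every sequence of $n$ alternatives, for any number of criteria (see Definition 2). Our main result determines its exponent up to an absolute factor.

**Theorem 1.** *For every fixed $\lambda\in(0,1]$ and all sufficiently large $n$,*

$$n^{\sqrt\lambda/4}\ \le\ p(n,\lambda)\ \le\ n^{3\sqrt\lambda}.$$

Thus, for fixed $h$ and large $n$, the best credibility that a shortlist of size $n^{1/h}$ can guarantee is of order $1/h^2$. The rule that achieves this only compares alternatives that it still holds. The lower bound applies even to rules that remember all past performances.

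A natural approach would be to summarize blocks of alternatives separately, then to summarize the summaries, as in selection with limited storage [11]. We determine exactly what this can achieve: $h$ rounds of independent ordinal selection guarantee $1/(h+1)!$ in the limit, and no more (Theorem 2). The case $h=1$ is the result of [4, 5]. To obtain a quadratic instead of a factorial decay, our rule reweights the criteria in each block according to what earlier blocks already cover.

Online arrival of candidates has been studied for proportional approval committees [7] and for the distortion of a single retained candidate [9]. To our knowledge, the size required for pairwise absorption had not been determined. Our adversary inserts alternatives into nested gaps, a device familiar from lower bounds for quantile summaries [6].

Section 2 extends concordance to subsets and recalls a sampling argument. Section 3 constructs the sequential rule. Section 4 proves the lower bound and makes the comparison with independent juries. Section 5 concludes.

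## 2 Concordance between subsets

A *weighting* is a probability distribution $\rho$ on $\mathcal C$. For a non-empty set $A$ of alternatives, put $g_c(A)=\max_{a\in A}g_c(a)$. We write $A\succeq_c B$ when $g_c(A)\ge g_c(B)$, and we identify $b$ with $\{b\}$.

**Definition 1.** The *coverage* of $B$ by $A$ is

$$Q_\rho(A,B)=\rho\{c: A\succeq_c B\}.$$

For a non-empty list $\mathcal F$ of sets, repetitions being allowed, $Q_\rho(\mathcal F,B)$ is the average of $Q_\rho(A,B)$ over $A\in\mathcal F$.

Unlike the min-max extension of [2], coverage lets different members of $A$ act on different criteria, as in the Condorcet winning sets of Elkind, Lang and Saffidine [8]. It is useful here for small sets, because

$$\max_{a\in A}R(a,b)\ \ge\ Q_w(A,b)/|A|. \tag{1}$$

The following proposition is the sampling argument of [5], applied to sets.

**Proposition 1.** *Let $\mu$ be a probability distribution on finitely many non-empty sets of alternatives, let $\rho$ be a weighting, and let $r\ge1$ be an integer. There is a list of $r$ sets from the support of $\mu$ whose uniform distribution $\mu'$ satisfies*

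$$\sum_c\rho_c\ \sup_{x\in\mathbb R}\big|\mu\{A:g_c(A)\ge x\}-\mu'\{A:g_c(A)\ge x\}\big|\ \le\ \sqrt{2/r}. \tag{2}$$

**Proof.** Draw the $r$ sets independently from $\mu$. By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [10], each supremum exceeds $u$ with probability at most $2e^{-2ru^2}$. Its expectation is therefore at most $\sqrt{\pi/(2r)}\le\sqrt{2/r}$. Average over the criteria. $\square$

When $1/\varepsilon$ is an integer, a list $\mathcal F'$ of length $2/\varepsilon^2$ obtained in this way from the uniform distribution on $\mathcal F$ is called an *$\varepsilon$-sample* of $\mathcal F$. It can be found deterministically by exhaustive search, using only the members of $\mathcal F$. For every alternative $b$ and every set $W$, possibly empty, (2) gives

$$\max_{A\in\mathcal F'}Q_\rho(A\cup W,b)\ \ge\ \frac1{|\mathcal F|}\sum_{A\in\mathcal F}Q_\rho(A\cup W,b)-\varepsilon. \tag{3}$$

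Indeed, the criteria on which $W\succeq_c b$ contribute equally to the averages over $\mathcal F$ and $\mathcal F'$, and (2) controls the others.

## 3 Sequential choice rule

### 3.1 Choice with irrevocable rejections

**Definition 2.** A *sequential rule of size $p$* is given $n$, $\mathcal C$ and $w$, and starts with $S_0=\emptyset$. On receiving $a_t$, it chooses, as a deterministic function of the performances of $a_1,\dots,a_t$, a set

$$S_t\subseteq S_{t-1}\cup\{a_t\},\qquad |S_t|\le p.$$

It *guarantees $\lambda$* if $score(S_t,\{a_1,\dots,a_t\})\ge\lambda$ for every $t=1,\dots,n$, every weighted set of criteria and every sequence of alternatives. An empty set has score zero. The least size of a rule guaranteeing $\lambda$ is $p(n,\lambda)$.

The aim of this section is the following bound.

**Proposition 2.** *Let $h\ge1$ be an integer and let $0<\lambda<\frac1{h(2h-1)}$. There is a constant $K=K(h,\lambda)$ such that $p(n,\lambda)\le n^{1/h}(\log n)^K$ for all large $n$.*

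Fix $N=2^\ell$ with $\ell\ge1$, and $\varepsilon>0$ with $1/\varepsilon$ an integer. Put

$$v_k=\frac1{k+1}-3k\varepsilon .$$

We take $\varepsilon$, depending only on $h$ and $\lambda$, so small that

$$v_k/(2k+1)\ge\lambda\qquad\text{for }0\le k\le h-1. \tag{4}$$

For these values of $k$ we construct a *run of level $k$*. It receives a weighting $\rho$ and reads a sequence whose length is announced and is at most $N^k$. It outputs a list of non-empty sets of alternatives from that sequence, with the following property.

**(P$_k$)** Every output set has at most $2k+1$ members. For every alternative $b$ read by the run, some output set $A$ satisfies $Q_\rho(A,b)\ge v_k$.

The idea is as follows. Suppose that a set $B$ covers some rejected alternatives. If two later alternatives together exceed $B$ except on criteria of weight about $\tau$, they can replace $B$ at a loss of about $\tau$. If no such pair arrives, then $B$ covers weight about $\tau$ for everything that follows. We use a set of the second kind to compensate for the loss incurred on sets of the first kind. Reweighting the criteria ensures that the compensation is not counted on criteria that are already covered.

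### 3.2 Recursive procedure

A run of level 0 outputs the singleton that it reads. A run on an empty sequence outputs nothing. For $k\ge1$, put

$$V=v_{k-1},\qquad \theta=\frac V{1+V}.$$

The map $x\mapsto x/(1+x)$ is 1-Lipschitz on $x\ge0$ and sends $1/k$ to $1/(k+1)$. Hence

$$(1-\theta)V=\theta,\qquad v_k\le\theta-3\varepsilon. \tag{5}$$

Cut the sequence into $N$ consecutive blocks $X_1,\dots,X_N$, possibly empty, each of length at most $N^{k-1}$. View them as the leaves of a complete binary tree. If a node $I$ is a left child, write $I^+$ for its right sibling.

Several runs of level $k-1$ will be made in parallel within each block. Let $\mathcal A_j$ be the list of all their outputs in block $X_j$. These lists are stored until the present run ends.

For each left child $I$ and each threshold $\tau\in\{\varepsilon,2\varepsilon,\dots,1\}$, we maintain a list $\mathcal F(I,\tau)$. It is initialized when the last block under $I$ is finished, as the concatenation of the $\mathcal A_j$ for the blocks under $I$. It can only shrink afterwards.

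**Reading block $X_j$.** Make a run of level $k-1$ on $X_j$ with weighting $\rho$, called the *plain run*. In parallel, consider every pair $(I,\tau)$ such that $X_j$ is under $I^+$ and the current list $\mathcal F=\mathcal F(I,\tau)$ is non-empty. For each such pair, do the following.

1. Wait for the first $z\in X_j$ such that $Q_\rho(\mathcal F,z)<\theta$. If there is none, do nothing more for this pair in this block.

2. Let $y_c$ be the fraction of sets $A\in\mathcal F$ with $A\succeq_c z$. Then $\sum_c\rho_cy_c=Q_\rho(\mathcal F,z)<\theta<1$. On the part of $X_j$ that starts at $z$, make a run of level $k-1$ with weighting
$$\rho'_c=\frac{\rho_c(1-y_c)}{1-Q_\rho(\mathcal F,z)}. \tag{6}$$

3. If some $b$ in that part satisfies $Q_\rho(\mathcal F,\{z,b\})<\tau$, take the first one; $b=z$ is allowed. Store the *witness* $W=\{z,b\}$, and say that $X_j$ *disturbs* $(I,\tau)$. At the end of the block, delete from $\mathcal F(I,\tau)$ every $A$ such that
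$$Q_\rho(A,W)<\tau+\varepsilon. \tag{7}$$

A set deleted in step 3 is still stored in the list $\mathcal A_i$ from which it came.

**Forming the output.** After the last block, descend the tree once for each threshold $\tau$. At a node with children $I$ and $I^+$, say that the pair $(I,\tau)$ is *inspected*.

- If $\mathcal F(I,\tau)$ is empty, call the blocks under $I$ *$\tau$-cleared*, and move to $I^+$.
- Otherwise, call the blocks under $I^+$ *$\tau$-protected by $I$*, and move to $I$.

A block is *exceptional* if a descent ends at it, or if it disturbs an inspected pair. For each $\tau$, a non-exceptional block is either $\tau$-cleared or $\tau$-protected.

Let $\mathcal W$ be the list of all witnesses of inspected pairs. For every inspected pair $(I,\tau)$, take an $\varepsilon$-sample of each non-empty state through which $\mathcal F(I,\tau)$ has passed. Let $\mathcal G$ be the concatenation of these samples. The output consists of:

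- the outputs of the plain runs of the exceptional blocks;
- the sets of $\mathcal G$ and of $\mathcal W$;
- all unions $A\cup W$ with $A\in\mathcal G$ and $W\in\mathcal W$.

### 3.3 Credibility of the selected sets

**Proposition 3.** *A run of level $k$ satisfies* (P$_k$) *for every weighting $\rho$.*

**Proof.** The case $k=0$ is immediate. Assume (P$_{k-1}$). Sets output at level $k-1$ have at most $2k-1$ members and witnesses have at most two, which gives the size bound.

Let $b\in X_j$. If $X_j$ is exceptional, its plain run provides an output set covering $b$ with weight at least $V\ge v_k$. Assume from now on that $X_j$ is not exceptional.

Let $\tau$ be the largest threshold for which $X_j$ is $\tau$-protected, with $\tau=0$ if there is none. If $\tau<1$, then $X_j$ is $(\tau+\varepsilon)$-cleared. Every member of $\mathcal A_j$ has then been deleted from the list of an inspected pair with threshold $\tau+\varepsilon$. By (7),

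$$\forall B\in\mathcal A_j,\ \exists W\in\mathcal W,\qquad Q_\rho(B,W)<\tau+2\varepsilon. \tag{8}$$

On every criterion we also have

$$\mathbf 1[W\succeq_c b]\ \ge\ \mathbf 1[B\succeq_c b]-\mathbf 1[B\succeq_c W]. \tag{9}$$

*Case a: $\tau=0$.* The plain run gives $B\in\mathcal A_j$ with $Q_\rho(B,b)\ge V$. By (8) and (9), some $W\in\mathcal W$ has $Q_\rho(W,b)\ge V-2\varepsilon\ge v_k$.

In the remaining cases $X_j$ is $\tau$-protected by a node $I$. Let $\mathcal F$ be the state of $\mathcal F(I,\tau)$ while $X_j$ was read. It is non-empty because the final state is non-empty. An $\varepsilon$-sample of $\mathcal F$ is contained in $\mathcal G$.

*Case b: $\tau>0$ and $Q_\rho(\mathcal F,b)\ge\theta$.* By (3), some $A\in\mathcal G$ has $Q_\rho(A,b)\ge\theta-\varepsilon\ge v_k$.

*Case c: $\tau>0$ and $Q_\rho(\mathcal F,b)<\theta$.* The alternative $z$ of step 1 exists and arrives no later than $b$. Since $X_j$ does not disturb $(I,\tau)$,

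$$Q_\rho(\mathcal F,\{z,b\})\ge\tau. \tag{10}$$

In particular $\tau\le Q_\rho(\mathcal F,b)<1$, so (8) applies.

The run of step 2 reads $b$, and gives $B\in\mathcal A_j$ with $Q_{\rho'}(B,b)\ge V$. By (6) and (5),

$$\sum_c\rho_c(1-y_c)\mathbf 1[B\succeq_c b]\ \ge\ (1-\theta)V=\theta.$$

Choose $W$ for this $B$ by (8). As $0\le1-y_c\le1$, inequality (9) yields

$$\sum_c\rho_c(1-y_c)\mathbf 1[W\succeq_c b]\ \ge\ \theta-\tau-2\varepsilon. \tag{11}$$

For $A\in\mathcal F$, consider the two conditions

$$A\succeq_c\{z,b\}\qquad\text{and}\qquad \big(A\not\succeq_c z\ \text{ and }\ W\succeq_c b\big).$$

They are mutually exclusive, and each implies $A\cup W\succeq_c b$. Averaging over $A$ and $c$, and using (10) and (11), we get

$$\frac1{|\mathcal F|}\sum_{A\in\mathcal F}Q_\rho(A\cup W,b)\ \ge\ \tau+(\theta-\tau-2\varepsilon)=\theta-2\varepsilon.$$

By (3) and (5), some $A\in\mathcal G$ has $Q_\rho(A\cup W,b)\ge\theta-3\varepsilon\ge v_k$. The set $A\cup W$ is in the output. $\square$

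### 3.4 Size of the shortlist

**Proposition 4.** *For fixed $k$ and $\varepsilon$, as $N=2^\ell$ grows, a run of level $k$ outputs at most $\ell^{O(1)}$ sets and holds at most $N\ell^{O(1)}$ alternatives at any time.*

**Proof.** Let $s_k$ and $m_k$ be the largest possible values of these two quantities, so that $s_0=m_0=1$. A block lies under at most $\ell$ nodes of the form $I^+$. It therefore hosts at most $q=1+\ell/\varepsilon$ runs, and each list $\mathcal F(I,\tau)$ starts with at most $Nqs_{k-1}$ entries.

At a disturbance, the average of $Q_\rho(A,W)$ over the list is below $\tau$. By Markov's inequality, the fraction of entries that survive (7) is less than $\tau/(\tau+\varepsilon)\le1/(1+\varepsilon)$. Hence each pair is disturbed at most

$$d_k=1+\frac{\ln(Nqs_{k-1})}{\ln(1+\varepsilon)}$$

times. There are fewer than $q$ inspected pairs and fewer than $q$ descents. Thus at most $q(d_k+1)$ blocks are exceptional, and

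$$|\mathcal W|\le qd_k,\qquad |\mathcal G|\le 2q(d_k+1)/\varepsilon^2 .$$

It follows that

$$s_k\le q(d_k+1)s_{k-1}+(qd_k+1)\big(2q(d_k+1)/\varepsilon^2+1\big).$$

By induction, $d_k=O(\ell)$ and $s_k\le\ell^{O(1)}$.

The run holds the alternatives of its active subruns and of the lists $\mathcal A_j$. For each block and each pair considered in that block, it holds at most two further alternatives. Its output uses no others. Therefore

$$m_k\le q\,m_{k-1}+Nqs_{k-1}(2k-1)+2Nq,$$

which gives $m_k\le N\ell^{O(1)}$. $\square$

**Proof of Proposition 2.** Let $N$ be the least power of two with $N\ge\max(2,n^{1/h})$. Cut the input into at most $N$ pieces of length at most $N^{h-1}$. On each piece, make a run of level $h-1$ with weighting $w$, and keep its output for good.

Let $S_t$ be the set of alternatives held after $a_t$ has been processed. Every operation uses only $a_t$ and alternatives already held, so this is a sequential rule. By Proposition 4, its size is at most $N\ell^{O(1)}$.

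Let $b$ have arrived by time $t$. Consider the run on its piece and the nested plain runs that read $b$, all of which have weighting $w$. Take the highest of these that has finished, and let $k$ be its level. Its output is still held. By Proposition 3, $S_t$ contains a set $A$ with $|A|\le2k+1$ and $Q_w(A,b)\ge v_k$. By (1) and (4), some $a\in S_t$ has $R(a,b)\ge\lambda$. $\square$

## 4 On the limits of irrevocable choice

### 4.1 Optimality of the quadratic decay

**Proposition 5.** *Let $p,h\ge1$ be integers and let $n\ge(p+1)^h$. For every sequential rule of size $p$, there is an instance on which the score after $(p+1)^h$ arrivals is less than*

$$\frac{2e^2}{(h+1)(h+2)}.$$

**Proof.** Let $X$ consist of the first $(p+1)^h$ alternatives. We fix the criteria in advance, and assign performances in response to the decisions of the rule. As the rule is deterministic, this produces a fixed instance on which it fails.

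*Criteria.* Put $\kappa=1+2/h$ and $G(i)=\kappa\, i/(i+2)$, so that $G$ increases from $G(0)=0$ to $G(h)=1$. There is one criterion for each map $c:X\to\{1,\dots,h\}$, with weight

$$w_c=\prod_{a\in X}\big(G(c(a))-G(c(a)-1)\big).$$

Under $w$, the variables $c(a)$ are independent with distribution function $G$.

*Marked alternatives.* The set $X$ is a block of level $h$. A block of level $k\ge1$ consists of $p+1$ consecutive sub-blocks of level $k-1$. A block of level 0 is a single alternative.

Each block $D$ has a marked alternative $s(D)$. At level 0 it is the only member of $D$. At a higher level, wait until the rule has processed the last member of $D$. The shortlist then misses one of the $p+1$ sub-blocks entirely. Let $s(D)$ be the marked alternative of such a sub-block.

*Performances.* Fix a criterion $c$. Each block is presented within a non-empty open interval, starting with $(0,1)$ for $X$. A single alternative receives the midpoint of its interval. A block of level $k$ presents its sub-blocks one after another within a current interval $(\alpha,\beta)$, initially its own. After a sub-block $D$, the interval is updated as follows.

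- If $c(s(D))\ge k$, raise $\alpha$ to $g_c(D)$.
- If $c(s(D))<k$, lower $\beta$ to $g_c(s(D))$. Also raise $\alpha$ to the largest performance in $D$ below $g_c(s(D))$, if there is one.

These intervals are nested and non-empty, and all performances on $c$ are distinct. Suppose that $D$ precedes $D'$ among the sub-blocks of a block of level $k$. For $a\in D$ and $a'\in D'$, the construction gives

$$g_c(a)>g_c(a')\iff c(s(D))<k\ \text{ and }\ a\succeq_c s(D). \tag{12}$$

*Score.* Let $a$ be on the shortlist after all of $X$ has arrived. Let $D_k$ be its block of level $k$, and put $s_k=s(D_k)$. The alternative $a$ has been on the shortlist ever since its arrival, so $s_k\notin D_{k-1}$ for $k\ge1$. Hence $s_0=a,s_1,\dots,s_h=s(X)$ are distinct.

Let $E_k=\{c:a\succeq_c s_k\}$, so that $E_0=\mathcal C$. By (12),

$$E_k=\begin{cases}\{c:c(s_k)\ge k\}&\text{if $s_k$ arrives before $D_{k-1}$,}\\ E_{k-1}\cap\{c:c(s_{k-1})\le k-1\}&\text{if $s_k$ arrives after $D_{k-1}$.}\end{cases}$$

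If the second case holds at every level, then $E_1$ is empty, and so is $E_h$. Otherwise let $k$ be the last level at which the first case holds. Then

$$E_h=\{c:\ c(s_k)=k,\ \ c(s_i)\le i\ \text{ for }k<i\le h\},$$

where the condition for $i=h$ is automatic. By independence,

$$\begin{aligned}R(a,s_h)&=\big(G(k)-G(k-1)\big)\prod_{i=k+1}^hG(i)\\&=\frac{2\kappa}{(k+1)(k+2)}\cdot\kappa^{h-k}\,\frac{(k+1)(k+2)}{(h+1)(h+2)}\\&\le\frac{2\kappa^h}{(h+1)(h+2)}<\frac{2e^2}{(h+1)(h+2)}.\end{aligned}$$

The alternative $s_h=s(X)$ is the same for every $a$ on the shortlist, which proves the bound. $\square$

**Proof of Theorem 1.** For the lower bound, take $h=\lfloor e\sqrt{2/\lambda}\rfloor$. Then $2e^2/((h+1)(h+2))<\lambda$, so Proposition 5 gives $p(n,\lambda)\ge\lfloor n^{1/h}\rfloor$. Moreover $1/h\ge\sqrt\lambda/(e\sqrt2)>\sqrt\lambda/4$.

For $\lambda>1/9$, the upper bound follows from $p(n,\lambda)\le n$. Otherwise take $h=\lfloor(2\lambda)^{-1/2}\rfloor$. Then $h(2h-1)<1/\lambda$ and $1/h\le2\sqrt{2\lambda}<3\sqrt\lambda$. Proposition 2 completes the proof. $\square$

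**Remark 1.** Proposition 5 also bears on ordinary choice rules. Say that a rule $C$, defined on all performance tables, *never reinstates* if $C(X\cup\{a\})\subseteq C(X)\cup\{a\}$. This is a basic protection against rank reversal, and it is implied by Plott's path independence [12]. Such a rule is sequential, with $S_t=C(\{a_1,\dots,a_t\})$. Hence, when the number of criteria is unrestricted, no choice rule has bounded size, never reinstates, and guarantees a fixed positive score.

### 4.2 Comparison with independent juries

Rejections are also final when selection proceeds through preliminary rounds held in parallel.

**Definition 3.** An *$h$-round schedule* is a rooted tree whose leaves, all at depth $h$, are the alternatives. Each internal node is a jury, which keeps at most $p$ of the alternatives passed on by its children. Its decision is a deterministic function of the tree, the weights, and the rankings by each criterion of the alternatives below it. Let $\sigma_h(p)$ be the supremum of the scores that such rules can guarantee for the set kept at the root, over all schedules and all instances.

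**Theorem 2.** *For all integers $h,p\ge1$,*

$$\frac1{(h+1)!}-h\sqrt{2/p}\ \le\ \sigma_h(p)\ \le\ \frac1{(h+1)!}.$$

The juries of different rounds will use different concave functions. For $v\in[0,1]$, let $\beta_k(v)$ be the probability of at least $k$ successes in $h$ independent trials of success probability $v$. For $1\le k\le h$, define $\psi_k$ on $[0,1]$ by

$$\psi_k(v^k/k!)=\beta_k(v),\qquad \psi_k(x)=1\ \text{ for }x\ge1/k!.$$

Differentiating the binomial tail gives, for $v<1$,

$$\psi_k'(v^k/k!)=\frac{h!}{(h-k)!}(1-v)^{h-k}. \tag{13}$$

Thus $\psi_k$ is concave, non-decreasing and $h!$-Lipschitz, with $\psi_k(0)=0$.

**Proposition 6.** *Let $2\le k\le h$, let $x:[0,1]\to[0,1]$ be a step function, and put $Y(u)=\int_0^ux$. Then*

$$\int_0^1\psi_k(Y(u))\,du\ \ge\ \int_0^1\psi_{k-1}(x(u))\,du-\frac1{h+1}.$$

**Proof.** Put $v(u)=\min\{1,(k!\,Y(u))^{1/k}\}$, so that $\psi_k(Y(u))=\beta_k(v(u))$. By (13), the tangent to $\psi_{k-1}$ at $v^{k-1}/(k-1)!$ has slope

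$$L(v)=\frac{h!}{(h-k+1)!}(1-v)^{h-k+1}.$$

This slope satisfies

$$L(v)\frac{v^{k-1}}{(k-1)!}=\binom h{k-1}v^{k-1}(1-v)^{h-k+1}=\beta_{k-1}(v)-\beta_k(v).$$

Concavity therefore gives $\psi_{k-1}(x(u))\le\beta_k(v(u))+L(v(u))\,x(u)$. We integrate this inequality. Since $x=Y'$ almost everywhere and $L(1)=0$, a change of variable bounds the last term:

$$\int_0^1L(v(u))\,x(u)\,du\le\int_0^1\binom h{k-1}v^{k-1}(1-v)^{h-k+1}\,dv=\frac1{h+1}.\qquad\square$$

**Proof of Theorem 2.** *Lower bound.* For a lottery $\mu$ on alternatives and a vector $\xi\in\mathbb R^{\mathcal C}$, put

$$\Psi_k(\mu,\xi)=\sum_cw_c\,\psi_k\big(\mu\{a:g_c(a)\ge\xi_c\}\big).$$

Write $g(b)$ for the vector of performances of $b$. We show that a jury at height $k$ can keep the support of a lottery $\mu$ on at most $p$ alternatives such that, for every $b$ below it,

$$\Psi_k(\mu,g(b))\ \ge\ 1-\frac k{h+1}-k\,h!\sqrt{2/p}. \tag{14}$$

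Let $k\ge2$, and let $\mu_i$ be the lotteries of the children. We claim that some lottery $\mu$ on the union of their supports satisfies

$$\Psi_k(\mu,\xi)\ge\Psi_{k-1}(\mu_i,\xi)-\frac1{h+1}\qquad\text{for all }(i,\xi). \tag{15}$$

Only the positions of the $\xi_c$ in the rankings matter, so there are finitely many distinct constraints. Each left-hand side is concave and continuous in $\mu$. By the minimax theorem, it suffices to satisfy the average of these constraints under an arbitrary distribution $\nu$ on finitely many pairs $(i,\xi)$.

Take $\mu=\mathbb E_\nu\mu_i$, and fix a criterion $c$. Represent $\nu$ by a step function $u\mapsto(i(u),\xi(u))$ on $[0,1]$, with $\xi_c(u)$ non-increasing. Put $x(u)=\mu_{i(u)}\{a:g_c(a)\ge\xi_c(u)\}$. Then

$$\mu\{a:g_c(a)\ge\xi_c(u)\}\ \ge\ \int_0^ux. \tag{16}$$

Proposition 6, averaged over $c$, proves the averaged constraint. This establishes (15).

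For $k=1$, use the same argument with the pairs formed by the point mass at a leaf $b$ and the vector $g(b)$. Now $x\equiv1$ in (16), and $\int_0^1\psi_1=1-1/(h+1)$. So some $\mu$ has $\Psi_1(\mu,g(b))\ge1-1/(h+1)$ for every leaf $b$ of the jury.

In both cases, apply Proposition 1 to singletons, with $r=p$. This reduces the support to at most $p$ alternatives and decreases each $\Psi_k(\mu,\xi)$ by at most $h!\sqrt{2/p}$. Inequality (14) follows by induction.

At the root, $\psi_h(x)\le h!\,x$ gives, for every $b$,

$$\sum_a\mu(a)R(a,b)\ \ge\ \frac{\Psi_h(\mu,g(b))}{h!}\ \ge\ \frac1{(h+1)!}-h\sqrt{2/p}.$$

Some alternative in the support of $\mu$ does at least as well as this average.

*Upper bound.* Take the complete $(p+1)$-ary tree of depth $h$, with $n=(p+1)^h$ leaves. There is one criterion for each bijection $c:X\to\{1,\dots,n\}$, and the weights are equal. We build strict rankings from the leaves upwards, and mark one alternative for each node. A leaf marks itself.

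Suppose that the children of a jury have been treated. On criterion $c$, the *head* of a child consists of its marked alternative and those ranked above it. The remaining alternatives form its *tail*. Rank all the heads first, in decreasing order of the value of $c$ at their marked alternatives. Rank the tails next, in a fixed order of the children. Preserve the order within each head and each tail.

This extends the ranking of every child, so earlier decisions are unaffected. The jury now makes its decision. It keeps nothing from at least one child, and we give the jury the mark of such a child.

Let $a$ be kept at the root, and let $s_k$ be the mark of its ancestor at height $k$, with $s_0=a$. For $k\ge1$, the alternatives $a$ and $s_k$ lie under different children of that ancestor. Hence $s_0,\dots,s_h$ are distinct, and

$$a\succeq_c s_k\iff a\succeq_c s_{k-1}\ \text{ and }\ c(s_{k-1})>c(s_k).$$

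Thus $a\succeq_c s_h$ if and only if $c(s_0)>c(s_1)>\dots>c(s_h)$. These criteria have total weight $1/(h+1)!$. Since $s_h$ is the mark of the root for every such $a$, the score is at most $1/(h+1)!$. $\square$

## 5 Conclusion

For concordance relations, a shortlist of constant size can justify every rejection with credibility close to 1/2 when all alternatives are available together. We have shown that irrevocable rejection changes this. With an unrestricted number of criteria, deterministic rules need size $n^{\Theta(\sqrt\lambda)}$ to guarantee a fixed credibility $\lambda$, and this size suffices. Independent ordinal juries working in $h$ rounds have the exact limiting guarantee $1/(h+1)!$.

Three questions are left open. The first is the exact constant in the exponent of Theorem 1. The second is the trade-off for a fixed number of criteria, since our hard instances use many. The third is whether a randomized rule can do substantially better on a sequence fixed independently of its random choices.
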